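# How Little Early Warning Suffices for Target Defense in Conical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** One defender guards a target at the apex of a convex cone against a sequence of attackers. Each attacker has relative speed $\nu<1$, enters at a uniformly random point, and moves radially until the defender is within its unit sensing range. Pourghorban and Maity assume an early-warning region of depth at least $1+2\nu/(1-\nu^2)$, and state that capture requires depth $2\nu/(1-\nu^2)$. We show that, in suitable cones, the walls reduce both requirements to order $(1-\nu^2)^{-1/2}$ as $\nu\to1$, and no further.

In the plane, some cone admits a positive capture fraction if and only if the depth exceeds $2\nu/\sqrt{1-\nu^2}$. At $\lambda\in[1,\sqrt3]$ times this depth, the best capture fraction over all cone angles and target radii tends to $2(\lambda^2-1)/(\lambda^2+1)$ as $\nu\to1$. For perfect defense in the best planar cone, we give a closed-form lower bound on the depth. It is exact for $\nu\le1/2$ and for $\nu$ near $1$, and within 6.1% otherwise. In the limit of large targets, we find the exact depth for every $\nu$, both in the plane and in space, where triangular cones are optimal.

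## I. INTRODUCTION

Early warning is the main resource of a defender whose opponents can see and react. An attacker that notices the defender too soon leaves the monitored region, and one that is approached too late reaches the target. The region must be deep enough to exclude both outcomes. Without walls, it must contain an entire Apollonius circle, whose diameter is $2\nu/(1-\nu^2)$ sensing radii.

Pourghorban and Maity [1] study the sequential version of this game in a cone with impenetrable walls. Their Assumption 1 requires one sensing radius more than this diameter, and their Remarks 7 and 8 state that the diameter is necessary for capture. We determine how far these requirements can be lowered.

A defender that appears *beside* the attacker pushes most of the Apollonius circle through the wall on the attacker's other side. Only a thin cap then has to fit in the monitored region. At $\nu=0.99$, for example, the stated necessary depth is about 99.5 sensing radii. We show that depth 25.3 lets the defender capture every attacker in a suitable cone, whereas depth 25.1 does not suffice in any planar convex cone.

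### A. Key Related Works

The diameter condition originates in the circular game of Shishika, Maity and Dorothy [2]. The sequential circular game [3] adds one sensing radius to it, and the recent extension to Dubins vehicles [4] likewise assumes that a whole dominance region fits in the annulus. Bajaj et al. [5] prove fundamental limits in cones, but their intruders do not react to the defender.

The closest work is [1]. Its conditions (12)–(13) already allow the Apollonius center to lie outside the cone. Its necessary depth, however, is derived from the case where the center lies inside, and its capture bounds concern its own strategy. Our impossibility results cover every defender strategy.

Using a wall against an evader goes back to Isaacs' wall pursuit game [6]. Our final pursuit uses the law of Dorothy et al. [7]. In space we also use Minkowski's centroid inequality [8] and the characteristic function of a cone [9].

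### B. Main Contributions

Let $\rho_T$ be the warning depth in sensing radii, and let $\beta=\nu^2/(1-\nu^2)$.

- **Capture fraction (Theorem 1, Corollary 1).** Over planar convex cones, the threshold for a positive capture fraction is $\rho_T=2\sqrt\beta$. As $\nu\to1$, we determine the whole tradeoff between depth and capture fraction, optimized over the cone angle and target radius.
- **Perfect defense (Theorem 2).** For $\nu\ge1/2$, every planar convex cone needs
$$\rho_T\ge 1+\frac{2(1+8\nu^2)}{3\sqrt{3(1-\nu^2)}}.$$
This is the exact infimum for $\nu$ near $1$, and is within 6.1% of it for all $\nu\ge1/2$. For $\nu\le1/2$, the depth in Assumption 1 of [1] is the exact infimum.
- **Best shape in space (Theorem 3).** In the limit of large targets, and for $\beta\ge1$, the best cones need depth $1+\sqrt{8\beta-1}$ and can be taken triangular. Circular cones need at least $1+2\sqrt{3\beta-1}$.

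### C. Organization

Section II states the game. Section III gives the attackers' strategy, and Section IV studies the geometry of one engagement. Section V constructs defender strategies that can be repeated indefinitely. Section VI proves the main theorems, Section VII evaluates them, and Section VIII concludes.

*Notation:* We write $\hat{\mathbf u}(\theta)=(\cos\theta,\sin\theta)$ and $s_+=\max\{s,0\}$. The polar angle of $\mathbf x$ is $\angle\mathbf x$.

## II. PROBLEM STATEMENT

Let $\mathcal K$ be a closed convex cone with apex $\mathbf 0$ and nonempty interior. In the plane, $\mathcal K=\{|\angle\mathbf x|\le\Phi\}$ with $0<\Phi\le\pi/2$. In space, we assume that $\mathcal K$ contains no line. For $r_T,\rho_T>0$ and $R=r_T+\rho_T$, the target and the environment are
$$\mathcal R_T=\{\mathbf x\in\mathcal K:\|\mathbf x\|\le r_T\},\qquad \mathcal R_E=\{\mathbf x\in\mathcal K:\|\mathbf x\|\le R\}.$$
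The defender stays in $\mathcal R_E$ and observes any attacker in it. No agent can cross the walls of $\mathcal K$.

Attackers enter one at a time at points $R\mathbf e$, where the unit vectors $\mathbf e\in\mathcal K$ are independent and uniform. An attacker is *captured* if its position coincides with the defender's. It *breaches* by reaching $\mathcal R_T$, and *evades* by leaving $\mathcal R_E$. The next attacker enters immediately after any of these events.

Let $S(N)$ be the number of captures among the first $N$ attackers. We study
$$J^*=\sup_{\text{defender}}\ \inf_{\text{attackers}}\ \liminf_{N\to\infty}\frac{\mathbb E[S(N)]}{N}.$$
*Perfect defense* means $J^*=1$.

### A. Agents' Dynamics and Capabilities

The agents control their velocities, with maximum speeds $1$ for the defender and $\nu\in(0,1)$ for the attackers. The attackers' sensing radius is our unit of length. As in [1], an attacker moves toward the apex at speed $\nu$ until the defender is within distance $1$. Afterwards it moves freely. Our defender strategies work even if it knows the defender's position from then on.

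We adopt two conventions. First, the defender chooses its initial position. Second, an attacker may not stay in the environment forever, since $S(N)$ would then be undefined. The second convention matters only where our defender ignores some attackers, in Theorem 1(a) and (c).

### B. Parametric Assumption

We impose neither assumption of [1]. In particular, our large-target constructions do not satisfy its Assumption 2, $\nu r_T\le\rho_T$. The constructions for the exact values in Theorem 2(c) do satisfy it.

Put $\alpha=1/(1-\nu^2)$, $\gamma=\nu\alpha$ and $\beta=\nu^2\alpha$, so that $\alpha=1+\beta$ and $\gamma^2=\beta^2+\beta$. Define
$$G(\kappa)=2\sqrt{\gamma^2-(\beta-\kappa)_+^2},\qquad \kappa\ge0. \tag{1}$$
On $[0,\beta]$ this equals $2\sqrt{(1+2\kappa)\beta-\kappa^2}$ and increases strictly from $2\sqrt\beta$ to $2\gamma$. It is constant afterwards. Also define
$$h_*=\alpha\Big(\frac{(4\nu^2-1)_+}{3}\Big)^{3/2},\qquad L=2\sqrt{\gamma^2-h_*^2}. \tag{2}$$
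For $\nu\le1/2$ we have $L=2\gamma$. For $\nu\ge1/2$, the identity $27\nu^2-(4\nu^2-1)^3=(1-\nu^2)(1+8\nu^2)^2$ gives
$$L=\frac{2(1+8\nu^2)}{3\sqrt{3(1-\nu^2)}}=2\varrho-\frac{16}{3\varrho},\qquad \varrho:=\sqrt{3\alpha}. \tag{3}$$

### C. Apollonius Circle

An *engagement* is a pair of attacker and defender positions $\mathbf a,\mathbf d\in\mathcal R_E$ such that $\mathbf v=\mathbf d-\mathbf a$ is a unit vector. Its Apollonius ball
$$B=\{\mathbf x:\|\mathbf x-\mathbf a\|\le\nu\|\mathbf x-\mathbf d\|\}$$
has center $\mathbf c=\mathbf a-\beta\mathbf v=\alpha\mathbf a-\beta\mathbf d$ and radius $\gamma$. We write $Q=B\cap\mathcal K$.

Theorem 1 of [7] states the following for free space. For every $\varepsilon>0$, a feedback law captures the attacker in finite time and keeps it within distance $\gamma+\varepsilon$ of $\mathbf c$ until then. As noted in [7], the result also holds in three dimensions. A standard projection makes it respect the walls.

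**Lemma 1.** *Let $R'\le R$. If $B\cap\mathcal R_E\subset\{r_T<\|\mathbf x\|<R'\}$, the defender can force capture in finite time within this annulus.*

*Proof.* By compactness, the inclusion persists when the radius of $B$ is increased by a small $\varepsilon$. Simulate a pursuer that uses the law of [7], and let the defender follow its nearest-point projection onto the convex set $\mathcal R_E$. Projection does not increase speed. The attacker cannot leave the annulus before the simulated pursuer meets it. At that moment the simulated pursuer lies in $\mathcal R_E$, so it coincides with the defender. ∎

## III. GAME ANALYSIS

### A. The Attackers' Strategy

One attacker strategy serves for all our impossibility results.

**Lemma 2.** *The attackers can ensure the following.*

1. *An attacker that enters at a distance in $(0,1]$ from the defender evades.*
2. *An attacker that enters farther away is captured only if $Q\subset\{r_T\le\|\mathbf x\|\le R\}$ at its first detection of the defender. The capture point then has norm at least $\max_Q\|\mathbf x\|$.*

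*Proof.* In the first case the attacker steps outward at once.

In the second case, the segment from $\mathbf a$ to any point of $Q$ lies in $\mathcal K$. Except possibly for its endpoint, it also lies in the interior of $B$. An attacker running along it at speed $\nu$ therefore cannot be captured before the endpoint. If $Q$ has a point of norm less than $r_T$ or greater than $R$, the attacker runs toward that point and breaches or evades. Otherwise it runs to a point of $Q$ of largest norm and then continues radially outward. ∎

### B. The Depth of an Engagement

Call an engagement *guarding* if $\min_Q\|\mathbf x\|\ge r_T$. In that case $\mathbf 0\notin B$, that is,
$$\|\mathbf a\|>\nu\|\mathbf d\|. \tag{4}$$
The *depth* of the engagement is $w=\max_Q\|\mathbf x\|-\min_Q\|\mathbf x\|$. By Lemma 2, capture almost surely requires a guarding engagement with $w\le\rho_T$.

**Lemma 3.** *Consider a guarding engagement. If a ray from the apex lies in $\mathcal K$ and meets $B$, and its line has distance $h$ from $\mathbf c$, then $w\ge2\sqrt{\gamma^2-h^2}$. In particular, if $\kappa\ge0$ and $\mathbf a-\kappa\mathbf v\in\mathcal K$, then $w\ge G(\kappa)$.*

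*Proof.* The line meets $B$ in a chord of length $2\sqrt{\gamma^2-h^2}$. This chord meets the ray and avoids the apex, so it lies on the ray and hence in $Q$. For the last claim, use the ray through $\mathbf a-\min\{\kappa,\beta\}\mathbf v$. This point lies in $Q$, at distance $(\beta-\kappa)_+$ from $\mathbf c$. ∎

Perfect defense needs one more unit of depth, because a capture near the outer boundary exposes the defender to the next attacker.

**Lemma 4.** *Let $\mathbf e\in\mathcal K$ be a unit vector. Suppose every guarding engagement with $\mathbf a$ on the ray of $\mathbf e$ has $w\ge W$. If $\rho_T<1+W$, then $J^*<1$.*

*Proof.* Choose $R'$ with $R-1<R'<\min\{R,r_T+W\}$, and let $A=\{r_T\le\|\mathbf x\|\le R'\}$. We claim that no engagement whose attacker direction is close enough to $\mathbf e$ has $Q\subset A$.

Otherwise, by compactness, a sequence of engagements with $Q_k\subset A$ converges to an engagement with $\mathbf a$ on the ray of $\mathbf e$. For the limiting ball $B$, each point of $\mathcal K\cap\operatorname{int}B$ eventually belongs to $Q_k$. These points are dense in $Q$, so $Q\subset A$. The limit is then guarding with $w<W$, a contradiction.

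Thus, with some fixed probability $p>0$, an attacker enters from a direction for which it is either not captured or captured at a point $\mathbf x$ with $\|\mathbf x\|>R'$. In the latter case, the next attacker almost surely evades if it enters within $1-(R-R')$ of $R\mathbf x/\|\mathbf x\|$. By compactness, this has probability at least some $q>0$ independent of $\mathbf x$.

Every two consecutive attackers therefore include an uncaptured one with probability at least $pq$. Hence $J^*\le1-pq/2$. ∎

## IV. OPTIMAL ENGAGEMENT CONFIGURATIONS

### A. The Axis of a Planar Cone

**Lemma 5.** *In a planar cone, every guarding engagement with $\mathbf a$ on the axis has $w\ge L$.*

*Proof.* If $\mathbf c\in\mathcal K$, Lemma 3 gives $w\ge2\gamma\ge L$. So assume $\mathbf c\notin\mathcal K$.

Write $\mathbf a=(r,0)$ and $\mathbf v=(v_1,v_2)$. The segment $[\mathbf a,\mathbf c]$ avoids the apex and leaves $\mathcal K$, so $v_2\neq0$. By symmetry, take $v_2>0$. The mirror image $\mathbf d'=(r+v_1,-v_2)$ of $\mathbf d$ lies in $\mathcal K$, and $[\mathbf a,\mathbf c]$ must cross its ray. A unit normal to that ray is $\mathbf n=(v_2,r+v_1)/\|\mathbf d\|$.

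Put $t=rv_1$ and $b=\mathbf a\cdot\mathbf n=rv_2/\|\mathbf d\|>0$. Since $\|\mathbf d\|^2=r^2+2t+1$, we have
$$\mathbf d\cdot\mathbf n=2b\Big(1+\frac t{r^2}\Big),\qquad 1-b^2=\frac{(1+t)^2}{\|\mathbf d\|^2}.$$
The distance from $\mathbf c$ to the line of $\mathbf d'$ is therefore
$$h=-\mathbf c\cdot\mathbf n=\alpha b\Big(2\nu^2-1+\frac{2\nu^2t}{r^2}\Big). \tag{5}$$
The inequality $4t\le(1+t)^2$ and (4) give $4\nu^2t/r^2\le1-b^2$. Hence
$$h\le\frac\alpha2\,b\,(4\nu^2-1-b^2)\le h_*,$$
where the last step maximizes over $b\ge0$. Lemma 3 now gives $w\ge L$. ∎

### B. Central Directions

For $0<\kappa\le1$, call a unit vector $\mathbf e\in\mathcal K$ *$\kappa$-central* if
$$s\mathbf e+\mathbf y\in\mathcal K,\quad \mathbf y\perp\mathbf e\quad\Longrightarrow\quad s\mathbf e-\kappa\mathbf y\in\mathcal K.$$
The axis of a planar cone is $1$-central. So is the axis of a spatial cone that is invariant under a half-turn about that axis.

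**Lemma 6.** *Let $\sigma=\max\{\nu^2,\ r_T/(r_T+2)\}$. A guarding engagement with $\mathbf a$ on a $\kappa$-central ray has $w\ge G(\kappa\sigma)$. Every spatial cone has a $\tfrac12$-central direction.*

*Proof.* Write $\mathbf a=r\mathbf e$ and $\mathbf v=v_1\mathbf e+\mathbf y$ with $\mathbf y\perp\mathbf e$. Then
$$\mathbf a-\kappa\sigma\mathbf v=\sigma\big[(r+v_1)\mathbf e-\kappa\mathbf y\big]+\big[(1-\sigma)r-\sigma(1+\kappa)v_1\big]\mathbf e.$$
The first term is in $\mathcal K$ by centrality. The second is in $\mathcal K$ provided $(1-\sigma)r\ge2\sigma(v_1)_+$. For $\sigma=r_T/(r_T+2)$ this follows from $r\ge r_T$. For $\sigma=\nu^2$ it follows from (4), which gives $r^2>\nu^2(r^2+2rv_1)$. Lemma 3 proves the first claim.

For the second, consider $f(\mathbf e)=\int_{\mathcal K}\exp(-\mathbf x\cdot\mathbf e)\,d\mathbf x$. This function is finite and smooth in the interior of the dual cone. The integral diverges on the boundary of the dual cone, so by Fatou's lemma $f$ has a minimizer $\mathbf e$ among interior unit vectors.

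At this minimizer, $\int_{\mathcal K}\mathbf x\exp(-\mathbf x\cdot\mathbf e)\,d\mathbf x$ is parallel to $\mathbf e$. By slicing, this integral is a positive multiple of the centroid of $\mathcal K\cap\{\mathbf x\cdot\mathbf e=1\}$. That centroid is therefore $\mathbf e$. Minkowski's inequality [8] states that a planar convex body $C$ with centroid at the origin satisfies $-\frac12C\subset C$. Thus $\mathbf e$ is $\frac12$-central. ∎

### C. The Triangular Cross-Section

An equilateral triangle achieves Minkowski's constant $\frac12$ at all of its points, in the following sense.

**Lemma 7.** *Let $T$ be an equilateral triangle of circumradius $1$. For every $\mathbf p\in T$ there is a unit vector $\mathbf v$ such that $\mathbf p+\mathbf v\in T$ and $(\mathbf p-\mathbf y)\cdot\mathbf v\le\frac12$ for all $\mathbf y\in T$.*

*Proof.* Take the vertices $\mathbf 0$, $\sqrt3\,\hat{\mathbf u}(0)$ and $\sqrt3\,\hat{\mathbf u}(\pi/3)$. By symmetry, assume $0\le\sqrt3p_2\le p_1\le\sqrt3/2$. We choose $\mathbf v=\hat{\mathbf u}(\pi/3+\chi)$ with $0\le\chi\le\pi/6$. Then $\mathbf y\cdot\mathbf v\ge0$ on $T$, so the required inequality reduces to $\mathbf p\cdot\mathbf v\le\frac12$.

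Let $g$ be the distance from $\mathbf p$ to the line of $\hat{\mathbf u}(\pi/3)$, and let $s=\mathbf p\cdot\hat{\mathbf u}(\pi/3)$. Our normalization gives $0\le s\le\sqrt3g$.

If $g\le\frac12$, take $\sin\chi=g$. Then $\mathbf p+\mathbf v=(s+\cos\chi)\,\hat{\mathbf u}(\pi/3)$. This point lies in $T$ because $s+\cos\chi\le2\sin(\chi+\pi/6)\le\sqrt3$. Moreover,
$$\mathbf p\cdot\mathbf v\le\sqrt3\sin\chi\cos\chi-\sin^2\chi=\sin(2\chi+\pi/6)-\tfrac12\le\tfrac12 .$$

If $g>\frac12$, take $\mathbf v=(0,1)$. The distances from $\mathbf p$ to the two slanted sides are at least $g$, and adding $\mathbf v$ reduces each by $\frac12$. So $\mathbf p+\mathbf v\in T$, and $\mathbf p\cdot\mathbf v=p_2\le\frac12$. ∎

## V. GAME PROGRESSION

The defender must reach each engagement undetected, starting from a point chosen by the previous attacker. Our strategies begin and end every capture in the band
$$\mathcal H=\{\mathbf x\in\mathcal K:r_T<\|\mathbf x\|<R-1\}.$$
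Its half-width is $\ell=(\rho_T-1)/2$, and its middle radius is $m=r_T+\ell$.

For an attacker that enters along $\mathbf e$, define the defender's *lead* as $(\mathbf x_A-\mathbf x_D)\cdot\mathbf e$, where $\mathbf x_A$ and $\mathbf x_D$ are the agents' positions. A defender in $\mathcal H$ starts with lead greater than $1$, and it is undetected while this remains true. Before detection, the lead is affine in time whenever the defender's velocity is constant.

### A. Head-On Engagement

This is the engagement of [3], which does not use the walls.

**Lemma 8.** *If $\rho_T>1+2\gamma$ and $r_T\ge1$, the defender captures every attacker in any sufficiently narrow cone.*

*Proof.* Take $\mathbf a=(m-\beta)\mathbf e$ and $\mathbf d=(m-\alpha)\mathbf e$. The ball $B$ has center $m\mathbf e$ and radius $\gamma<\ell$, so $Q\subset\mathcal H$.

The attacker reaches $\mathbf a$ at time $(\ell+\alpha)/\nu$. The norm of any point of $\mathcal H$ differs from $\|\mathbf d\|$ by at most $\ell+\alpha$. In a narrow enough cone, the defender can therefore move at constant velocity and reach $\mathbf d$ at that same time. Its lead first equals $1$ on arrival. Lemma 1 gives a capture in $\mathcal H$, and the procedure repeats. ∎

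### B. Lateral Engagement with a Large Target

Let $\Sigma_{\mathbf e}=\{\mathbf x\in\mathcal K:\mathbf x\cdot\mathbf e=m\}$.

**Lemma 9.** *Fix $\nu,\rho_T,\kappa$ and $D$ with*
$$G(\kappa)<2\ell,\qquad D<2-\sqrt2+\ell/\sqrt\beta. \tag{6}$$
*The following holds for all sufficiently large $r_T$, uniformly in $\mathcal K$ and $\mathbf e$. Suppose that $\Sigma_{\mathbf e}$ has diameter at most $D$, and that some unit vector $\mathbf v\perp\mathbf e$ satisfies*
$$m\mathbf e+\mathbf v\in\Sigma_{\mathbf e},\qquad \mathbf x\cdot\mathbf v\ge-\kappa\quad\text{for all }\mathbf x\in\Sigma_{\mathbf e}.$$
*Then, from any point of $\mathcal H$, the defender can capture an attacker entering along $\mathbf e$ at a point of $\mathcal H$.*

*Proof.* We use the engagement $\mathbf a=m\mathbf e$, $\mathbf d=\mathbf a+\mathbf v$. All limits refer to $r_T\to\infty$, so that $R/m\to1$ and eventually $\Sigma_{\mathbf e}\subset\mathcal R_E$.

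*Confinement.* Since $\Sigma_{\mathbf e}$ is bounded, $\mathcal K$ is the cone over it. Each $\mathbf x\in\mathcal R_E$ can thus be written $s\mathbf e+\mathbf y$ with
$$\mathbf y\perp\mathbf e,\qquad \|\mathbf y\|\le DR/m,\qquad \mathbf y\cdot\mathbf v\ge-\kappa R/m.$$
If also $\mathbf x\in B$, then $(s-m)^2+(\mathbf y\cdot\mathbf v+\beta)^2\le\gamma^2$. This gives $|s-m|\le\frac12G(\kappa R/m)$ and $\|\mathbf x\|=s+o(1)$. By (6), $B\cap\mathcal R_E\subset\mathcal H$ for large $r_T$.

*First leg.* Let the defender start at $\mathbf x=s\mathbf e+\mathbf y\in\mathcal H$, and put $\mathbf x'=(m/s)\mathbf x\in\Sigma_{\mathbf e}$. Let $\mathbf z$ be the point of $[\mathbf x',\mathbf d]$ at distance $\min\{\|\mathbf x'-\mathbf d\|,\,2-\sqrt2\}$ from $\mathbf d$. By (6),
$$\|\mathbf x-\mathbf z\|^2\le\ell^2+(D-2+\sqrt2)_+^2+o(1)<\ell^2+\frac{\ell^2}\beta=\frac{\ell^2}{\nu^2}.$$
So the defender can move at constant velocity and reach $\mathbf z$ at time $\ell/\nu$. The attacker is then at $(m+1)\mathbf e$, and the lead has just fallen to $1$.

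*Second leg.* The defender moves to $\mathbf d$ at unit speed and waits. When the attacker has advanced a further distance $\xi\in[0,1)$, the lead is $1-\xi$. The defender's distance from the attacker's line is at least $\min\{1,\sqrt2-1+\xi/\nu\}$.

The separation clearly exceeds $1$ if $\xi=0$ or if this minimum equals $1$. In the remaining case, the two perpendicular components sum to more than $\sqrt2$, so the separation again exceeds $1$. First detection therefore occurs at $(\mathbf a,\mathbf d)$, and Lemma 1 applies. ∎

### C. Engagement from Behind with a Small Target

To attain Lemma 5, the defender lets the attacker pass and then follows it.

**Lemma 10.** *There is $\nu_0<1$ with the following property. For $\nu\in[\nu_0,1)$ and the planar cone with $\cos\Phi=(1+2\nu^2)/(3\nu)$, there are pairs $(r_T,\rho_T)$ arbitrarily close to $(0,1+L)$ for which the defender captures every attacker.*

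*Proof.* *The engagement.* Put $\mathbf a_0=\nu\varrho\,\hat{\mathbf u}(0)$, $\mathbf d_0=\varrho\,\hat{\mathbf u}(\Phi)$ and $\mathbf v_0=\mathbf d_0-\mathbf a_0$. Substitution gives $\|\mathbf v_0\|=1$. In the notation of (5), it also gives $t=1$, $b^2=(4\nu^2-1)/3$ and $h=h_*$.

The center thus lies at distance $h_*$ below the line of $\hat{\mathbf u}(-\Phi)$. The circle passes through the apex and cuts a chord of length $L$ from this line. The cap above the line lies in the disk that has this chord as a diameter. Since the cap contains $\mathbf a_0$, the chord runs from $\mathbf 0$ to $L\hat{\mathbf u}(-\Phi)$.

Now perturb the pair to $(\mathbf a,\mathbf d)$, on the same two rays and at unit distance, so that $\|\mathbf a\|/\|\mathbf d\|$ is slightly larger than $\nu$. The apex leaves the ball, and the chord becomes $[p_-,p_+]\,\hat{\mathbf u}(-\Phi)$ with $p_->0$. Every point of the cap has norm in $[p_-,p_+]$. Set
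$$r_T=p_-/2,\qquad \rho_T=1+p_+.$$
These values tend to $0$ and $1+L$ as the perturbation vanishes.

For an arbitrary entry direction, rotate and reflect so that the attacker moves along the positive horizontal axis and $\mathcal K=\{-\psi\le\angle\mathbf x\le2\Phi-\psi\}$ with $0\le\psi\le\Phi$. This cone contains the sector $0\le\angle\mathbf x\le\Phi$. For $\nu$ near $1$ it also lies above the line of $\hat{\mathbf u}(-\Phi)$. Hence the same pair $(\mathbf a,\mathbf d)$ has $Q\subset\mathcal H$. By Lemma 1, it remains to reach this engagement undetected from every $\mathbf x=(x_1,x_2)\in\mathcal H$.

Below, $o(1)$ refers to $\varrho\to\infty$ and is uniform in $\mathbf x$ and $\psi$. For each $\nu$, we take the perturbation so small that $\mathbf v\cdot\mathbf v_0>0$ and that $\|\mathbf a\|$, $\|\mathbf d\|$ and $p_\pm$ change by at most $1/\varrho$. Then
$$M:=R-1=2\varrho+o(1),\qquad \frac1{\sin\Phi}=\frac{\nu\varrho}{b}=\varrho+o(1),\qquad \nu^2=1-\frac3{\varrho^2}.$$

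*The final approach.* Let $\mathbf p=(\varrho+\frac1{10})\hat{\mathbf u}(\Phi)$. Its height above the axis is $1+o(1)$ and exceeds $1$, so the defender can wait there undetected.

The attacker reaches $\mathbf a$ at time $\varrho+1+o(1)$. The defender leaves $\mathbf p$ at time $\varrho+\frac9{10}+o(1)$ and moves inward at unit speed, so as to reach $\mathbf d$ at the same moment. With time $\tau>0$ remaining, the separation vector is $\mathbf v+\tau\mathbf v_0/\varrho$, whose length exceeds $1$.

It is therefore enough to reach $\mathbf p$ undetected by time $\varrho+\frac12$. There are three cases. In each, all waypoints lie in the convex set $\mathcal R_E$.

*Case 1: $\|\mathbf x\|\le M\cos2\Phi$.* The angle between $\mathbf x$ and $\hat{\mathbf u}(\Phi)$ is at most $2\Phi$, so $\mathbf x$ is within $M/2$ of $(M/2)\hat{\mathbf u}(\Phi)$. Move there at constant velocity in time $M/2$. The lead exceeds $1$ at both ends of this leg, and hence throughout. Then continue along the ray to $\mathbf p$, which takes time $\frac1{10}+o(1)$. On this leg the lead is at least $\frac45-o(1)$ and the height is $1+o(1)$, so there is no detection.

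In the other two cases $\|\mathbf x\|>M\cos2\Phi$. Then $x_1=2\varrho+o(1)$ and $-2-o(1)\le x_2\le4+o(1)$.

*Case 2: $x_2>1$.* Move straight to $\mathbf p$. The height stays above $1$, and the trip takes time at most $\varrho+o(1)$.

*Case 3: $x_2\le1$.* Put $\mathbf z=(\varrho+2,\frac15)$ and $X=M-\varrho-2$. Since $x_1\le M-x_2^2/(2M)$,
$$\|\mathbf x-\mathbf z\|^2\le X^2-\frac{x_2^2}2+\Big(x_2-\frac15\Big)^2+o(1)\le X^2+2.84+o(1).$$
On the other hand, $X^2/\nu^2=X^2+3+o(1)$. So the defender can move at constant velocity and reach $\mathbf z$ at time $X/\nu$, when its lead first equals $1$.

Next it uses the velocity $(-\frac45,\frac35)$ until it reaches the height of $\mathbf p$, which takes time $\frac43+o(1)$. At time $\tau$ into this leg, the squared separation is at least
$$\Big(1-\frac\tau5\Big)^2+\Big(\frac{1+3\tau}5\Big)^2=\frac{26-4\tau+10\tau^2}{25}>1.$$
The leg ends at distance $\frac56+o(1)$ to the right of $\mathbf p$. The defender then moves horizontally and reaches $\mathbf p$ at time $\varrho+\frac16+o(1)$. ∎

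## VI. BOUNDS ON CAPTURE PERCENTAGE

### A. Depth versus Capture Fraction

**Theorem 1.** *For planar cones and every $\nu\in(0,1)$, the following hold.*

*(a) If $\rho_T\le2\sqrt\beta$, then $J^*=0$. If $\rho_T>2\sqrt\beta$ and $r_T\ge\max\{1/\sin\Phi,\ 1/\rho_T\}$, then $J^*>0$.*

*(b) If $0\le\kappa<\beta$ and $\rho_T\le G(\kappa)$, then for all $r_T$ and $\Phi$,*
$$J^*\le\frac{2\kappa}{\nu(1+\kappa)}.$$

*(c) If $0<\kappa\le\min\{1,\beta\}$ and $\rho_T>1+G(\kappa)$, then for every sufficiently large $r_T$ there is $\Phi$ with*
$$J^*\ge\frac{2\kappa}{1+\kappa}.$$

*Proof.* **(b)** Put $s=\nu-\kappa(1-\nu)$. We may assume that the bound is less than $1$, which is equivalent to $\kappa<s$. Consider a captured attacker whose entry direction is interior to $\mathcal K$.

By Lemmas 2 and 3 and the strict monotonicity of $G$, the half-line from $\mathbf a$ in direction $-\mathbf v$ meets a wall at a point $\mathbf p=\mathbf a-\delta\mathbf v$ with $0<\delta\le\kappa$. This is impossible if $\kappa=0$, so assume $\kappa>0$. The point $\mathbf p$ lies in $B$ and is thus nonzero. By (4),
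$$\|\mathbf p\|\ge(1+\delta)\|\mathbf a\|-\delta\|\mathbf d\|\ge s\|\mathbf d\|.$$

Let $\psi>0$ be the angle between $\mathbf p$ and $\mathbf a$, and let $\omega$ be the angle between $\mathbf a$ and $\mathbf d$. Then $\psi+\omega\le2\Phi\le\pi$. Comparing the areas of the triangles $\mathbf{0pa}$ and $\mathbf{0ad}$ gives $\|\mathbf p\|\sin\psi=\delta\|\mathbf d\|\sin\omega$. Hence $\sin\psi\le k\sin\omega$, where $k=\kappa/s<1$.

It follows that $\psi<\omega$. Since $\sin x/x$ decreases on $(0,\pi]$, we obtain $\psi\le k\omega\le k(2\Phi-\psi)$. The attacker therefore entered within angle $2\Phi k/(1+k)$ of a wall. This event has probability at most $2k/(1+k)=2\kappa/(\nu(1+\kappa))$.

**(c)** Since $\kappa\le\min\{1,\beta\}$,
$$\frac{\ell^2}\beta>1+2\kappa-\frac{\kappa^2}\beta\ge1+\kappa\ge(\kappa+\sqrt2-1)^2.$$
The last inequality holds at $\kappa=0$ and $\kappa=1$, and hence in between by convexity. So (6) holds for some $D>1+\kappa$.

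Put $\omega=\arctan(1/m)$ and $2\Phi=(1+\kappa)\omega$. Every $\Sigma_{\mathbf e}$ has length at most $m\tan2\Phi$, which is less than $D$ for large $r_T$. If $\mathbf e$ is within angle $\kappa\omega$ of a wall, let $\mathbf v\perp\mathbf e$ point away from that wall. Then $m\mathbf e+\mathbf v\in\mathcal K$, and $\mathbf x\cdot\mathbf v\ge-m\tan(\kappa\omega)\ge-\kappa$ on $\Sigma_{\mathbf e}$.

The defender captures these attackers by Lemma 9 and stands still for all others. It starts every game in $\mathcal H$ and captures with probability at least $2\kappa/(1+\kappa)$.

**(a)** The first claim is (b) with $\kappa=0$. For the second, place one wall on the positive horizontal axis, with $\mathcal K$ above it. Let $\mu=r_T+\rho_T/2$ and $\mathbf d=(\mu,1)$. The hypotheses give $1/\mu<\sin\Phi$ and $R^2-\mu^2\ge\mu\rho_T\ge1$, so $\mathbf d\in\mathcal R_E$.

Suppose the defender waits at $\mathbf d$. An attacker that enters at a small angle $\psi>0$ detects it, and the attacker's position at detection tends to $(\mu,0)$ as $\psi\to0$. The limiting ball has center $(\mu,-\beta)$. Its part above the wall lies within distance $\sqrt\beta<\rho_T/2$ of $(\mu,0)$. By compactness and Lemma 1, the defender captures all attackers with $\psi\in(0,\psi_0)$, for some $\psi_0>0$.

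At all other times, let the defender head for $\mathbf d$ or wait there. The ends of the entry arc are $2R\sin\Phi>2$ apart. So there are $q>0$ and $\eta\in(0,\rho_T)$ such that, wherever the defender is, the next attacker enters farther than $1+2\eta$ from it with probability at least $q$. Each such game lasts at least $\eta$.

After $n=\lceil2R/\eta\rceil$ such games, the defender has either made a capture or reached $\mathbf d$. Every block of $n+1$ attackers therefore contains a capture with probability at least $q^n\psi_0/(2\Phi)$. Hence $J^*>0$. ∎

**Corollary 1.** *Fix $\lambda>0$ and let $\rho_T=2\lambda\nu/\sqrt{1-\nu^2}$. For planar cones,*
$$\lim_{\nu\to1}\ \sup_{r_T,\Phi}J^*=\begin{cases}0,&\lambda\le1,\\[2pt] \dfrac{2(\lambda^2-1)}{\lambda^2+1},&1\le\lambda\le\sqrt3,\\[6pt] 1,&\lambda\ge\sqrt3.\end{cases}$$

*Proof.* Part (a) covers $\lambda\le1$. For fixed $\kappa$, both $G(\kappa)$ and $1+G(\kappa)$ are asymptotic to $2\sqrt{(1+2\kappa)\beta}$ as $\nu\to1$. For $\lambda>1$, part (b) thus eventually applies to each $\kappa>(\lambda^2-1)/2$. Part (c) eventually applies to each $\kappa\in(0,1]$ below that value. Optimizing over $\kappa$ gives the limit. ∎

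### B. Perfect Defense

Let $\rho^*(\nu,r_T)$ be the infimum of the depths $\rho_T$ for which some planar cone has $J^*=1$.

**Theorem 2.**

*(a) For all $\nu$ and $r_T$, $\ \rho^*(\nu,r_T)\ge1+L$.*

*(b) For every $\nu$,*
$$\lim_{r_T\to\infty}\rho^*(\nu,r_T)=1+G(1)=\begin{cases}1+2\gamma,&\nu\le1/\sqrt2,\\ 1+2\sqrt{3\beta-1},&\nu\ge1/\sqrt2.\end{cases}$$

*(c) If $\nu\le1/2$, or if $\nu\ge\nu_0$ with $\nu_0$ from Lemma 10, then $\inf_{r_T}\rho^*(\nu,r_T)=1+L$. For every $\nu$, this infimum is at most $(3/\sqrt8)(1+L)<1.061(1+L)$.*

*Proof.* Part (a) follows from Lemmas 4 and 5.

For (b), Lemmas 4 and 6 give $\rho^*\ge1+G(\sigma)$, and $\sigma\to1$ as $r_T\to\infty$. The matching construction is Lemma 8 if $\beta\le1$, and Theorem 1(c) with $\kappa=1$ if $\beta\ge1$.

The equalities in (c) follow from (a), together with Lemma 8 at $r_T=1$ and Lemma 10, respectively. For the last claim, by (b) it suffices to show that $8G(1)^2\le9L^2$ for $\nu\ge1/2$. If $\beta\ge1$, then $G(1)^2=4(\varrho^2-4)$, and (3) gives
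$$9L^2-8G(1)^2=4(\varrho^2-8)^2/\varrho^2\ge0.$$
If $\frac14\le\nu^2\le\frac12$, then $(4\nu^2-1)^3\le2\nu^2$, so
$$\frac{L^2}{G(1)^2}=1-\frac{(4\nu^2-1)^3}{27\nu^2}\ge\frac{25}{27}>\frac89.\qquad∎$$

### C. Cones in Space

Define $\rho_3^*(\nu,r_T)$ in the same way, using all spatial cones allowed in Section II.

**Theorem 3.** *Let $\sigma=\max\{\nu^2,\ r_T/(r_T+2)\}$. For all $\nu$ and $r_T$, we have $\rho_3^*\ge1+G(\sigma/2)$. Moreover,*
$$\lim_{r_T\to\infty}\rho_3^*(\nu,r_T)=1+G(\tfrac12)=\begin{cases}1+2\gamma,&\nu\le1/\sqrt3,\\ 1+\sqrt{8\beta-1},&\nu\ge1/\sqrt3,\end{cases}$$
*and cones over equilateral triangles achieve this limit. In a cone invariant under a half-turn about its axis, perfect defense requires $\rho_T\ge1+G(\sigma)$.*

*Proof.* Both lower bounds follow from Lemmas 4 and 6. For the construction, fix $\rho_T>1+G(\frac12)$. If $\beta\le\frac12$, apply Lemma 8 to a narrow triangular cone.

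Otherwise $\ell^2/\beta>2-1/(4\beta)>\frac32$. Since $\sqrt3<2-\sqrt2+\sqrt{3/2}$, condition (6) holds for some $\kappa>\frac12$ and $D>\sqrt3$.

Let $T$ be as in Lemma 7, and let $\varepsilon>0$ be small. Take the right cone over a copy of $(1+\varepsilon)T$ at distance $m$ from the apex. Uniformly in $\mathbf e$, the vertices of the triangle $\Sigma_{\mathbf e}$ lie within $O(1/m)$ of the vertices of this copy. For large $r_T$, there is thus an affine bijection $T\to\Sigma_{\mathbf e}$ whose linear part $A$ has singular values in $[1,1+2\varepsilon]$.

Apply Lemma 7 to the preimage of $m\mathbf e$ to obtain a unit vector $\mathbf v'$, and put $\mathbf v=A\mathbf v'/\|A\mathbf v'\|$. Since $\|A\mathbf v'\|\ge1$, convexity gives $m\mathbf e+\mathbf v\in\Sigma_{\mathbf e}$. Also, $\mathbf x\cdot\mathbf v\ge-\frac12-O(\varepsilon)$ on $\Sigma_{\mathbf e}$, and the diameter of $\Sigma_{\mathbf e}$ is at most $(1+2\varepsilon)\sqrt3$. For small $\varepsilon$, Lemma 9 therefore applies to every entry direction. ∎

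As $\nu\to1$, the best triangular cones need depth asymptotic to $2\sqrt{2\beta}$. Circular cones need at least $\sqrt{3/2}-o(1)$ times as much, whatever their angle and target radius.

## VII. NUMERICAL RESULTS

The table evaluates the formulas above, in sensing radii.

| Depth | $\nu=0.85$ | $\nu=0.95$ | $\nu=0.99$ |
|---|---|---|---|
| Assumed in [1]: $1+2\gamma$ | 7.13 | 20.49 | 100.50 |
| Stated in [1] as necessary for capture: $2\gamma$ | 6.13 | 19.49 | 99.50 |
| Perfect defense, plane, large-target limit: $1+G(1)$ | 6.22 | 11.35 | 25.23 |
| Perfect defense, lower bound for all planar cones: $1+L$ | 5.95 | 11.13 | 25.12 |
| Perfect defense, space, large-target limit: $1+G(\frac12)$ | 5.45 | 9.55 | 20.82 |
| Positive capture fraction, plane: $2\sqrt\beta$ | 3.23 | 6.08 | 14.04 |

The simulations of [1] use $\nu=0.85$, $r_T=6$ and $\Phi=\pi/3$. For these values, Theorem 1(a) shows that a positive fraction can be captured exactly when $\rho_T>2\sqrt\beta\approx3.23$.

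## VIII. CONCLUSIONS

Against fast attackers, the walls of a suitable cone reduce the required warning depth from order $(1-\nu)^{-1}$ to order $(1-\nu)^{-1/2}$. The constants are sharp both for capturing a positive fraction in the plane and for perfect defense in the plane and in space.

Two questions remain open. We have not made $\nu_0$ explicit, and for $1/2<\nu<\nu_0$ we locate the best planar depth only to within 6.1%. The exact value of $J^*$ in a prescribed cone, when it lies strictly between $0$ and $1$, is also not determined here.
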